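\documentclass[aps,prl,twocolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,bm}
\newcommand{\AId}{\mathrm{AI}^{\dagger}}
\newcommand{\AIId}{\mathrm{AII}^{\dagger}}
\newcommand{\cB}{\mathcal B}

\begin{document}

\title{The many-body factor of the class-$\AIId$ eigenvalue density is multilinear in the pair variables only up to six eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The joint density of the $N$ distinct eigenvalues of a Gaussian complex self-dual matrix is the Ginibre density times a polynomial $R_N$ in the squared pair distances.
For $N\le6$, this polynomial has been tabulated as a sum over graphs, with each squared distance raised at most to the first power, and the same form has been asserted for every $N$.
We prove that no such form exists for any $N\ge7$, even when all relations among planar distances are allowed.
The obstruction is the leading seven-body interaction of the Calogero model, which we obtain in closed form.
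The proof takes the existing table for $N=6$ as an input and needs no other machine computation.
\end{abstract}

\maketitle

\emph{Introduction.---}
Most exact results on a random matrix ensemble start from a usable formula for its joint eigenvalue density.
In the Wigner--Dyson and complex Ginibre ensembles, the interaction is a product over pairs~\cite{Mehta,Ginibre}.
Transposition symmetry produces two more non-Hermitian classes, $\AId$ and $\AIId$~\cite{Hamazaki}.
Xiao, Chen, and Ryu~\cite{XCR} recently identified their densities with scattering states of the Calogero model~\cite{Calogero} and showed that the product form is lost.

In class $\AIId$, a trace of the pair structure seems to remain.
The density is the Ginibre density times a Baker--Akhiezer polynomial $R_N$~\cite{CV,CFV}.
Reference~\cite{XCR} states, below its Eq.~(5), that $R_N$ has degree at most one in each variable $\tau_{ij}=|z_i-z_j|^2/2$, and gives the coefficients for $N\le6$.
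If the statement were true, the density at any size would be a weighted sum over simple graphs.

Such formulas have a longer history, because the same polynomial governs the symplectic Itzykson--Zuber integral.
Br\'ezin and Hikami found the pair variables there and worked out small sizes~\cite{BH,HB}.
Berg\`ere and Eynard showed that the dependence on these variables is polynomial at every size~\cite{BE}; see also Ref.~\cite{EKR}.
Melin and Langmann studied the corresponding expansion of the Calogero eigenfunctions and computed its coefficients for $N\le5$~\cite{ML}.

In this Letter, we show that the tables of Ref.~\cite{XCR} cannot be continued: the degree bound fails for every $N\ge7$.
We first compute the leading connected interaction of up to seven particles.
The seven-body term contains squares of pair variables.
Distances in the plane obey many relations, so this alone proves nothing, and our second step shows that no relation removes the squares.

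\emph{Pair variables and main result.---}
Write $x_{ij}=x_i-x_j$, $p_{ij}=p_i-p_j$, and
\begin{equation}
\tau_{ij}=x_{ij}p_{ij},\quad y_{ij}=1/\tau_{ij},\quad
y^G=\prod_{ij\in G}y_{ij}
\end{equation}
for a graph $G$.
We have rescaled the momenta of Ref.~\cite{XCR}, so that the density is
$\rho\propto e^{-\sum|z_i|^2}\prod_{i<j}|z_i-z_j|^2\,R_N$ at $\bm x=\bm z$, $\bm p=\bar{\bm z}/2$.
A polynomial identity on this slice holds for all complex $\bm x,\bm p$.

We use the following properties~\cite{XCR,CV,CFV}.
The polynomial $R_N$ depends only on differences.
It is invariant under relabeling the particles and under $\bm x\leftrightarrow\bm p$.
The ratio $F_N=R_N/\prod_{i<j}\tau_{ij}$ is $1$ plus terms of order $d\ge1$, where \emph{order $d$} means homogeneous of degree $-d$ in both $\bm x$ and $\bm p$.
It solves the Calogero equation at coupling $k=2$,
\begin{equation}
4\,\bm p\cdot\nabla F_N=\nabla^2F_N-4\sum_{i<j}x_{ij}^{-2}F_N ,
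\label{pde}
\end{equation}
with $\nabla=(\partial_1,\dots,\partial_N)$ acting on $\bm x$.

Call a function \emph{multilinear} if it equals some polynomial in the $\tau_{ij}$, with constant coefficients, of degree at most one in each variable.

\textbf{Theorem.}
For every $N\ge7$, $R_N$ is not multilinear.
The part of $R_7$ of degree ten in the $\tau_{ij}$ is a multilinear polynomial minus $K/32$, where
\begin{equation}
K=\sum_{|A|=3}\Bigl(\sum_{e\subset A}\tau_e\Bigr)
\prod_{e\subset A}\tau_e\prod_{e\subset A^c}\tau_e ,
\label{K}
\end{equation}
and $K$ is not multilinear.
Here $A\subset\{1,\dots,7\}$, and $e$ runs over unordered pairs.

With the tables of Ref.~\cite{XCR}, it follows that $R_N$ is multilinear exactly when $N\le6$.
The proof of the theorem itself uses the table for $R_6$ at one point, in Appendix C.

\emph{Connected interactions.---}
We repeatedly use one uniqueness principle.
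Let $f$ be rational, with a product of differences as denominator, and homogeneous of negative degree in $\bm x$.
If $\bm p\cdot\nabla f=0$, then $f=0$, because $f(\bm x+t\bm p,\bm p)$ is constant and tends to zero as $t\to\infty$.

Let $F_I$ be the function $F_{|I|}$ of the particles in a set $I$.
Define connected parts by $\log F_I=\sum_{J\subset I}S_J$, expanded order by order.
M\"obius inversion of Eq.~\eqref{pde} gives, for $|I|\ge3$,
\begin{equation}
4\,\bm p\cdot\nabla S_I=\nabla^2S_I+\sum_{A\cup A'=I}\nabla S_A\cdot\nabla S_{A'} .
\end{equation}
Factors of orders $a$ and $a'$ on the right feed order $a+a'+1$ on the left, and $A$ must meet $A'$.
By induction on the order, $S_I$ starts at order $2n-3$, where $n=|I|$.
Write its term of that order as $2^{2-n}B_I$.
Then $B_{ij}=y_{ij}$ and
\begin{equation}
\bm p\cdot\nabla B_I=\sum_{\{A,A'\}}\partial_vB_A\,\partial_vB_{A'} ,
\label{rec}
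\end{equation}
where $A\cup A'=I$, $A\cap A'=\{v\}$, and $B_{\{v\}}=0$.
Substitution gives $B_{123}=y_{12}y_{13}y_{23}$.
Each $B_I$ inherits the symmetries of $R_N$.

An \emph{ear} of a graph is a vertex of degree two whose neighbors are adjacent.
A \emph{2-tree} is a graph built from one edge by adding ears.
A \emph{diamond} is the 2-tree on four vertices.
Put
\begin{equation}
\widetilde B_I=\sum_{\text{2-trees }G}y^G-{\sum_G}'\,y^G ,
\label{ansatz}
\end{equation}
with all graphs on the vertex set $I$.
The primed sum is empty for $n\le5$.
It runs over copies of $K_{3,3}$ for $n=6$, and over copies of $K_{3,3}$ with one added ear for $n=7$.
The next two sections prove
\begin{equation}
B_I=\begin{cases}\widetilde B_I,&n\le6,\\
\widetilde B_I-K\big/\prod_{i<j}\tau_{ij},&n=7.\end{cases}
\label{B7}
\end{equation}

\emph{Collisions and distant particles.---}
The poles of $B_I$ are simple.
Indeed, at most one factor on the right of Eq.~\eqref{rec} contains both 1 and 2.
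By induction, that side has at most a double pole at $x_1=x_2$, while $\bm p\cdot\nabla$ raises the order of a pole by one.

To find the residues, distinguish two or three particles and give every other particle a commuting marker $\epsilon_j$ with $\epsilon_j^2=0$.
For a nonempty set $J$ of distinguished particles, let
\begin{equation}
\cB_J=\sum_AB_{J\cup A}\prod_{j\in A}\epsilon_j,\qquad
\pi_i=p_i-\partial_i\cB_i ,
\end{equation}
where $A$ runs over sets of marked particles.
The double poles of Eq.~\eqref{rec} at $x_1=x_2$ give
$(\pi_1\partial_1+\pi_2\partial_2)\cB_{12}=-x_{12}^{-2}+O(x_{12}^{-1})$.
Hence
\begin{equation}
x_{12}\cB_{12}\big|_{x_1=x_2}=1/\pi_{12},\qquad \pi_{ij}=\pi_i-\pi_j .
\label{pair}
\end{equation}
When $x_1,x_2,x_3$ collide together, the most singular terms of Eq.~\eqref{rec} are
\begin{equation*}
\sum_{i=1}^3\pi_i\partial_i\cB_{123}\simeq\partial_1\cB_{12}\,\partial_1\cB_{13}+\text{cyclic}.
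\end{equation*}
By Eq.~\eqref{pair}, this is the three-body equation with $p_i$ replaced by $\pi_i$.
Therefore
\begin{equation}
x_{12}x_{13}x_{23}\cB_{123}\big|_{x_1=x_2=x_3}=\frac1{\pi_{12}\pi_{13}\pi_{23}} .
\label{triple}
\end{equation}

Now expand Eq.~\eqref{pair} in the markers.
Each term is a power of $1/p_{12}$ times factors that involve just one of the particles 1 and 2, and that share no marked particle.
Simultaneous poles at $p_2=p_3$, $x_3=x_4$, and $p_4=p_1$ would put all four particles in one factor, which is impossible.
Thus, for $I\supset\{1,2,3,4\}$,
\begin{equation}
\begin{gathered}
\tau_{12}\tau_{23}\tau_{34}\tau_{14}B_I=0\quad\text{on the square}\\
x_1=x_2,\quad p_2=p_3,\quad x_3=x_4,\quad p_4=p_1 .
\end{gathered}
\label{square}
\end{equation}

Next, $B_I\to0$ as $x_v\to\infty$ for $v\in I$.
By induction, the right side of Eq.~\eqref{rec} tends to zero.
A leading term $x_v^rb$ with $r\ge0$ would then satisfy $\bm p\cdot\nabla b=0$, so $b=0$.

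Finally, let $p_v\to\infty$ with $n\ge3$.
We claim
\begin{equation}
B_I=-p_v^{-2}\sum_{i\ne v}\frac{\partial_iB_{I\setminus v}}{x_{vi}}+O(p_v^{-3}).
\label{ear}
\end{equation}
By induction, the right side of Eq.~\eqref{rec} is
$p_v^{-1}\sum_ix_{vi}^{-2}\partial_iB_{I\setminus v}+O(p_v^{-2})$.
The leading operator on the left is $p_v\partial_v$, and integration from $x_v=\infty$ gives the claim.
Since
\begin{equation*}
-\sum_i\frac{\partial_iy^G}{x_{vi}}=y^G\sum_{ij\in G}\frac1{x_{vi}x_{vj}},
\end{equation*}
Eq.~\eqref{ear} says that a distant particle attaches as an ear to each edge in turn.
In the graphs of Eq.~\eqref{ansatz}, every vertex of degree two is an ear, so $\widetilde B_I$ obeys Eq.~\eqref{ear} as well.

\emph{Interactions of up to seven particles.---}
We prove Eq.~\eqref{B7} by induction on $n$.
The difference $D_n=(B_I-\widetilde B_I)\prod_{i<j}\tau_{ij}$ is a polynomial.
Its degree in $\bm x$, and in $\bm p$, is $1,3,6,10$ for $n=4,5,6,7$.

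The graphs of Eq.~\eqref{ansatz} that contain the triangle $123$ are obtained by gluing three smaller such graphs along its sides, and their signs multiply.
This reproduces the product in Eq.~\eqref{triple}.
So $D_n$ vanishes whenever three of the $x_i$ coincide, and likewise for the $p_i$.

By a theorem of Li and Li~\cite{LiLi}, the polynomials with this vanishing property form the ideal generated by the products $\Delta_A\Delta_{A^c}$ of two Vandermonde determinants.
Their lowest degrees for $n=4,5,6,7$ are $2,4,6,9$.
Hence $D_4=D_5=0$.

Let $V_\lambda$ denote the irreducible representation of the symmetric group labeled by a partition $\lambda$.
For $n=6$, the lowest generators span $V_{222}$.
Its tensor square has a single invariant, so $B_I-\widetilde B_I$ is a multiple of $\sum y^{K_{3,3}}$.

For $n=7$, Eq.~\eqref{ear} also shows that $D_7$ has degree at most three in each variable.
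As a function of $\bm x$, it lies in the span $W$ of the $x_{ij}\Delta_A\Delta_{A^c}$ with $|A|=3$.
This span is a quotient of
\begin{equation*}
V_{61}\otimes V_{2221}=V_{322}\oplus V_{2221}\oplus V_{3211}\oplus V_{22111}.
\end{equation*}
The last summand is absent from $W$, because $V_\lambda$ first occurs among polynomials in degree $\sum_i(i-1)\lambda_i$, here $11$~\cite{Macdonald}.
Taking the coefficients of $x_1^4,\dots,x_7^4$ maps $W$ to the representation induced from $V_{222}$, which is $V_{322}\oplus V_{2221}$.
The map is onto, since for $i\in A$ and $j\notin A$ the polynomial $x_{ij}\Delta_A\Delta_{A^c}$ has degree four in $x_j$ alone.
Its kernel is thus at most $V_{3211}$.
The polynomial $K$ is a nonzero invariant in the tensor square of this kernel, so $D_7$ is a multiple of $K$.

Equation~\eqref{square} fixes both multiples.
Place particles $1,2,3,4$ at $(x,p)=(0,0),(0,1),(1,1),(1,0)$, so that $y_{13}=1$ and $y_{24}=-1$.
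For any other particle $w$, put
\begin{equation*}
u_w=y_{w1}y_{w3}=y_{w2}y_{w4},\quad
\sigma_w=(2x_w-1)(2p_w-1).
\end{equation*}
Then $\sum_{i\le4}\tau_{wi}=\sigma_w$, and
\begin{equation*}
s_w^{ij}:=y_{wi}+y_{wj}=\tfrac12u_w(\sigma_w\pm1)\quad\text{for }ij=13,\,24 .
\end{equation*}
Take a further residue at $x_5=x_6$ and, for $n=7$, another at $p_6=p_7$.
This selects the graphs containing the square and the path $56$ or $567$, with those edges deleted from $y^G$.

In such a 2-tree, the square has one diagonal, and the path is attached along one edge of the resulting diamond.
Attachments along a side cancel, as $y_{13}+y_{24}=0$.
For $n=6$, what remains is
$u_5(s_6^{13}-s_6^{24})+u_6(s_5^{13}-s_5^{24})=2u_5u_6$.
The copies of $K_{3,3}$ also give $2u_5u_6$, so $D_6=0$.
As a check, this predicts the weight $-1/16$ for $K_{3,3}$, which is the value in the $R_6$ table of Ref.~\cite{XCR}.

For $n=7$, the 2-trees give $T^{13}-T^{24}$, where
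\begin{multline*}
T^{ij}=y_{57}\sum_{w\ne w'}u_ws_{w'}^{ij}+u_6s_5^{ij}s_7^{ij}\\
+\sum_{l\in\{i,j\}}y_{6l}\,(u_5y_{7l}+u_7y_{5l}),
\end{multline*}
with $w,w'\in\{5,6,7\}$.
The last sum is evaluated with
\begin{equation*}
\sum_{l\le4}(-1)^{l+1}\tau_{6l}\tau_{wl}=(x_6+x_w-1)(p_6+p_w-1),
\end{equation*}
which equals $(\sigma_6+\sigma_w)/2$ for $w=5,7$.
With $U=u_5u_6u_7$ and $E=y_{57}\sum_{w\ne w'}u_wu_{w'}$, the residues are
\begin{equation}
\begin{aligned}
\text{2-trees:}\quad&E+U(\sigma_5+\sigma_6+\sigma_7),\\
K_{3,3}\text{ with an ear:}\quad&E+U(\sigma_5+\sigma_7),\\
K\big/{\textstyle\prod}\tau_{ij}\text{:}\quad&U\sigma_6 .
\end{aligned}
\end{equation}
In the second line, the ear is $5$, $6$, or $7$.
In the third, $A$ is $\{1,3,6\}$ or $\{2,4,6\}$.
The total must vanish, so $D_7=-K$.
This proves Eq.~\eqref{B7}.

\emph{Failure of multilinearity.---}
It remains to exclude every rewriting of $K$.
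Appendices A and B prove the following.

\textbf{Proposition.}
Let $P$ be a multilinear function of seven particles, symmetric under relabeling and homogeneous of degree ten in the $\tau_{ij}$.
Suppose that $P$ has degree at most three in each $x_i$ and vanishes whenever three of the $x_i$ coincide.
Then $P=0$.

Apart from multilinearity, $K$ has all these properties.
It is positive when $\bm x=\bm p$ is real with distinct entries.
So $K$ is not multilinear.

Now
\begin{equation}
F_7=e^{S_{\{1,\dots,7\}}}\exp\sum_{|I|\le6}S_I .
\label{split}
\end{equation}
Appendix C shows that, at order eleven, the last factor is a combination of the $y^G$ with $G$ simple.
The first factor adds $B_{\{1,\dots,7\}}/32$.
Multiplying by the $21$ variables $\tau_{ij}$ and using Eq.~\eqref{B7} gives the stated form of the degree-ten part of $R_7$.
Homogeneous parts of a multilinear function are multilinear, so $R_7$ is not.

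If $R_N$ is multilinear, then $F_N$ is a combination of the $y^G$ with $G$ simple.
So is its limit as $x_N\to\infty$.
That limit starts with $1$ and solves Eq.~\eqref{pde} for $N-1$ particles, so by uniqueness it equals $F_{N-1}$.
Multilinearity at any $N\ge7$ would thus descend to $N=7$.
This proves the theorem.

\emph{Summary and outlook.---}
The expansion of the class-$\AIId$ density over simple graphs exists exactly for $N\le6$.
The same limit applies to the symplectic Itzykson--Zuber integral, whose polynomial factor is $R_N$.
Neither the operator formula for the density~\cite{XCR} nor the polynomial dependence on the $\tau_{ij}$~\cite{BE} is affected.

The recursion \eqref{rec} does not depend on the coupling.
At general $k$, the leading $n$-body term of the formal large-distance series is $2[k(k-1)/4]^{n-1}B_I$, so Eq.~\eqref{B7} also describes that series in class $\AId$.
For other couplings, higher powers of the $y_{ij}$ occur naturally~\cite{HB,ML}.
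We have not determined whether such powers can absorb $K/\prod\tau_{ij}$.
It is also open how the degree needed in a single $\tau_{ij}$ grows with $N$.

\onecolumngrid
\begin{center}\textbf{End Matter}\end{center}

\section*{Appendix A: Two lemmas on five particles}
\setcounter{equation}{0}\renewcommand{\theequation}{A\arabic{equation}}

In this appendix, a \emph{cubic} is a formal linear combination of products of three distinct variables $\tau_{ij}$, with $i,j\le5$.

\medskip
\textbf{Lemma 1.}
If a cubic vanishes for $x_1=x_2$, $p_1=p_3$, then each of its monomials contains $\tau_{12}$ or $\tau_{13}$.
If it vanishes for $x_1=x_2$, then each of its monomials contains $\tau_{12}$.

\emph{Proof.}
Discard the monomials containing $\tau_{12}$ or $\tau_{13}$.
Write the rest as $T_0+\tau_{45}T_1$, with $T_0,T_1$ free of $\tau_{45}$.
Place particles $1,2,3$ at $(0,0),(0,1),(1,0)$, so that $\tau_{23}=-1$.
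For $i=4,5$, the variables joining $i$ to them are
\begin{equation*}
\alpha_i=x_ip_i,\qquad \beta_i=x_i(p_i-1),\qquad \gamma_i=(x_i-1)p_i .
\end{equation*}
The eight squarefree monomials in $\alpha,\beta,\gamma$ are linearly independent.
Moreover, no nonzero combination of $\alpha\beta,\alpha\gamma,\beta\gamma$ has degree at most one in both $x$ and $p$.
It is therefore enough to show $T_1=0$.

The coefficient of $x_4^3$ in $T_0$ does not depend on $p_5$, while in $\tau_{45}T_1$ it is divisible by $p_{45}$.
So both vanish, and $T_1$ has degree at most one in $x_4$.
The same holds for $p_4,x_5,p_5$.
Thus no monomial of $T_1$ has two variables at particle 4, or two at particle 5.

At $p_4=0$, $T_0$ has degree at most one in $x_4$, which excludes $\beta_4$ from $T_1$.
In the same way $\gamma_4,\beta_5,\gamma_5$ are excluded.
This leaves $T_1=\tau_{23}(a\alpha_4+b\alpha_5)+c\,\alpha_4\alpha_5$.
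The coefficient of $x_4^2p_5^2$ vanishes in the cubic $T_0$, so $c=0$.
At $x_5=p_5=0$, the identity expresses $a\alpha_4^2$ through squarefree monomials of degree at least two.
But $\alpha^2=\alpha\beta+\alpha\gamma-\beta\gamma+\alpha$, so $a=0$.
Likewise $b=0$.

For the second claim, a monomial without $\tau_{12}$ would have to contain all of $\tau_{13},\tau_{14},\tau_{15},\tau_{23}$. \hfill$\square$

\medskip
\textbf{Lemma 2.}
Let $T_{ab}=T_{ba}$ be ten cubics, indexed by pairs, and let the family be invariant under relabeling $3,4,5$.
Suppose that for $x_1=x_2$ and all $t$,
\begin{equation}
\sum_{a<b}\frac{T_{ab}}{(t-p_a)(t-p_b)}=0=\sum_{a<b}\frac{T_{ab}}{(t-x_a)(t-x_b)} .
\label{T}
\end{equation}
Then every monomial of every $T_{ab}$ contains $\tau_{12}$.

\emph{Proof.}
Discard those monomials and set $x_1=x_2=p_2=0$.
The double pole at $t=x_1$ and Lemma 1 give $T_{12}=0$.
The residue at $t=p_1$ gives $\sum_{b\ge3}T_{1b}/p_{1b}=0$, so $T_{1b}$ vanishes at $p_1=p_b$.
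By Lemma 1, $T_{1b}=\tau_{1b}q_b$, with $q_b$ free of $\tau_{1b}$, and
\begin{equation}
x_3q_3+x_4q_4+x_5q_5=0 .
\label{q}
\end{equation}
Write $q_3=a\,\tau_{14}\tau_{15}+\tau_{14}L_{34}+\tau_{15}L_{35}+r$.
Here $L_{34},L_{35}$ are linear, and $r$ is multilinear and quadratic, in the variables of particles $2,\dots,5$.

Make these four particles collinear by setting $p_b=x_b$ for $b\ge2$.
The residues of Eq.~\eqref{T} at $t=p_3$ and $t=x_3$ then differ only in the term $T_{13}$, so $q_3=0$ there.
Since $p_1$ is free, $a=0$ and $x_4L_{34}+x_5L_{35}=0$ on collinear configurations.
The symmetry $4\leftrightarrow5$ forces $L_{34}=2\mu\,x_5x_{45}$ there, for a constant $\mu$.
By polarization, $L_{34}=\mu(x_5p_{45}+p_5x_{45})$ everywhere.
At $x_5=0$, the coefficient of $p_1$ in Eq.~\eqref{q} is
\begin{equation*}
-x_3x_4(L_{34}+L_{43})=-\mu\,x_3x_4p_5(x_3+x_4),
\end{equation*}
so $\mu=0$.
Hence $r$ vanishes on collinear configurations.

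Setting also $x_2=x_3$ turns $r$ into a quadratic relation among $x_{24}^2,x_{25}^2,x_{45}^2$ with no square of the last variable.
The only quadratic relation is Heron's, which contains that square.
So the coefficient of $\tau_{24}\tau_{34}$ in $r$ is zero, and the same holds for any two pairs sharing a particle.
The remaining products $x_{23}^2x_{45}^2$, $x_{24}^2x_{35}^2$, $x_{25}^2x_{34}^2$ are independent.
Thus $r=0$ and $T_{1b}=0$.
In the same way, $T_{2b}=0$.

The two residues at particle 3 now read $T_{34}/p_{34}+T_{35}/p_{35}=0=T_{34}/x_{34}+T_{35}/x_{35}$.
So $T_{34}$ vanishes for $x_1=x_2$, and it is zero by Lemma 1.
So are $T_{35}$ and $T_{45}$. \hfill$\square$

\section*{Appendix B: Proof of the proposition}
\setcounter{equation}{0}\renewcommand{\theequation}{B\arabic{equation}}

Write $P=\sum_Gc_G\prod_{e\notin G}\tau_e$, where $G$ runs over simple graphs with seven vertices and eleven edges.
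After averaging over relabelings, $c_G$ depends only on the isomorphism class.
Say that $G$ \emph{occurs} if $c_G\ne0$.
We use three facts.
\begin{itemize}
\item Every identity has a mirror image under $\bm x\leftrightarrow\bm p$.
\item The $\tau_{ij}$ satisfy no relation of degree below three, since their relations are generated by $3\times3$ Gram minors~\cite{Weyl}.
\item Where some of the $\tau_e$ vanish, only graphs containing all those edges contribute.
If also $\bm x=\bm p$ is real, their products $\prod_{e\notin G}\tau_e$ are positive.
\end{itemize}

\emph{Step 1: vertices of degree zero or one.}
For a vertex $v$, group the graphs by its set $T$ of neighbors:
\begin{equation*}
P\Big/\prod_{j\ne v}\tau_{vj}=\sum_TP_T\prod_{j\in T}y_{vj}=O(x_v^{-3}),\qquad x_v\to\infty .
\end{equation*}
The first two orders give $P_\emptyset=0$ and $\sum_jP_j/p_{vj}=0$, so each $P_j$ is the zero function.
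We may therefore delete the graphs in which $v$ has degree at most one.
Doing so for each $v$ in turn leaves a symmetric sum in which all degrees are at least two.

For $v=7$, the next order and its residues give
\begin{equation}
\sum_{j<l}\frac{P_{jl}}{(t-p_j)(t-p_l)}=0,\qquad\quad
\sum_{l\ne j}\frac{P_{jl}}{p_{jl}}=0 .
\label{S}
\end{equation}
In particular, $\sum_{j<l}P_{jl}=0$, and by the mirror image $P_{12}$ vanishes for $x_1=x_2$.
Below, we divide the second identity at $j=1$ by $\prod_{m\le5}\tau_{6m}$ and call the result $(*)$.
We expand $P_{jl}/\prod_m\tau_{6m}=\sum_TP_{jl;T}\prod_{m\in T}y_{6m}$, with $T\subset\{1,\dots,5\}$.

\emph{Step 2: vertices of degree two are not adjacent.}
Let $x_6\to\infty$ in $(*)$.
Only $l=6$ contributes at order $x_6^{-1}$, and it gives $\sum_mP_{16;m}/p_{6m}=0$.
So each $P_{16;m}$ vanishes.
It is quadratic in the $\tau_{ij}$, so all its coefficients are zero.

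\emph{Step 3: if there are two vertices of degree two, neither is an ear.}
Set $x_1=x_2$, so that $P_{12}=0$, and send $x_6$ or $p_6$ to infinity.
The cubics $T_{ab}=P_{12;ab}$ then satisfy Eq.~\eqref{T}.
By Lemma 2, every monomial contains $\tau_{12}$, which means $12\notin G$.

\emph{Step 4: there is at most one vertex of degree two.}
Let $e,f$ be pairs in $\{1,\dots,5\}$.
By Step 3, $P_{e;e}=\tau_eq_e$, and $P_{e;f}=\tau_e\tau_f\ell_{e,f}$ for $e\ne f$.
By symmetry, the linear forms depend on six constants:
\begin{align*}
\ell_{12,34}&=c_1(\tau_{13}+\tau_{14}+\tau_{23}+\tau_{24})+c_2(\tau_{15}+\tau_{25}+\tau_{35}+\tau_{45}),\\
\ell_{12,13}&=c_3\tau_{23}+c_4(\tau_{24}+\tau_{25}+\tau_{34}+\tau_{35})+c_5\tau_{45}+c_6(\tau_{14}+\tau_{15}).
\end{align*}
The graph of $c_6$ consists of $K_4$ and a three-vertex path, whose vertices are joined to three distinct vertices of $K_4$.
Evaluate $P=0$ at $x_1=x_2=x_3=x_4$, $p_5=p_1$, $p_6=p_2$, $p_7=p_3$.
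By Steps 1 and 2, only three copies of this graph survive.
They give $c_6(\tau_{56}+\tau_{57}+\tau_{67})=0$, so $c_6=0$.

Now let $p_6\to\infty$ in $(*)$, and take the residue at $x_6=x_2$ of the coefficient of $p_6^{-2}$.
This gives $q_{12}=\sum x_{1l}\,p_{2m}\,\ell_{1l,2m}$, summed over $l\ne1$ and $m\ne2$ with $(l,m)\ne(2,1)$.
Adding the mirror image yields
\begin{equation}
2q_{12}=\sum(\tau_{1m}+\tau_{2l}-\tau_{12}-\tau_{lm})\,\ell_{1l,2m},\qquad \tau_{ii}=0 .
\end{equation}
This identity is quadratic, so it holds coefficient by coefficient.
The left side contains neither $\tau_{12}$ nor a square.
It also lacks $\tau_{13}\tau_{34}$, whose graph has an ear at vertex 3 and is excluded by Step 3.
We compare five coefficients, using the first two results in the last three:
\begin{equation*}
\begin{array}{c|c|c|c|c}
\tau_{34}^2&\tau_{12}^2&\tau_{13}\tau_{34}&\tau_{12}\tau_{13}&\tau_{12}\tau_{34}\\\hline
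\ c_1=0\ &\ c_3+2c_1=0\ &\ c_2+c_6=0\ &\ c_2+2c_4+c_6=0\ &\ 4c_2+4c_4+3c_5+2c_6=0\
\end{array}
\end{equation*}
With $c_6=0$, all six constants vanish, and so does $q_{12}$.

\emph{Step 5: there is no vertex of degree two.}
After Step 4, only $l=6$ contributes to $(*)$ at order $x_6^{-2}$.
Together with the mirror image, this shows that the cubics $P_{16;ab}$ satisfy Eq.~\eqref{T} everywhere.
Their family is invariant under relabeling $2,\dots,5$.
By Lemma 2, each monomial contains $\tau_{12},\tau_{13},\tau_{14}$, and $\tau_{15}$, so they vanish.

Both neighbors of a vertex of degree two therefore have degree at least four.
The degrees sum to $22$, so deleting that vertex leaves a 3-regular graph, which is a triangular prism or $K_{3,3}$.
This leaves five coefficients in $P_{12}$, which we remove in turn.
\begin{enumerate}
\item Take $P_{12}=0$ at real $\bm x=\bm p$ with $x_1=x_2=x_3$.
This removes the prisms in which $12$ lies in a triangle.
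\item Take $P_{12}=0$ at $x_1=x_2$, $p_1=p_3=p_4$, $p_2=p_5=p_6$.
Two prisms survive, with a sum proportional to $y_{35}y_{46}+y_{36}y_{45}\ne0$.
This removes the prisms in which $12$ is an edge between the triangles.
\item Take $P_{12}=0$ at real $\bm x=\bm p$ with $x_1=x_2$.
This removes the copies of $K_{3,3}$ containing $12$.
\item Take $\sum P_{jl}=0$ at real $\bm x=\bm p$, first with $x_1=x_2=x_3$ and then with distinct entries.
This removes the prisms, and then the copies of $K_{3,3}$, that do not contain $12$.
\end{enumerate}

\emph{Step 6: the last four graphs.}
The degrees are now $4,3,3,3,3,3,3$.
Deleting the vertex of degree four leaves a connected graph with degrees $3,3,2,2,2,2$, and this graph determines $G$.
There are four possibilities: two triangles joined by an edge, or two vertices joined by three paths of lengths $(1,2,4)$, $(1,3,3)$, or $(2,2,3)$.
We use four loci on which $P$ vanishes by hypothesis, dividing each time by the nonvanishing $\tau_e$.
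\begin{enumerate}
\item Take $x_1=x_2=x_3$, $x_4=x_5=x_6$, $p_5=p_6=p_7$.
A surviving graph has three more edges, one at each of $1,2,3$.
A double pole at $x_7=x_1$ requires two of them to end at 7, and the third must then end at 4.
These are the graphs of the first type.
Their sum is proportional to $\sum_{\rm cyc}(p_{14}p_{27}p_{37})^{-1}\ne0$, with the sum cyclic in $1,2,3$.
\item Take real $\bm x=\bm p$ with $x_1=x_2=x_3$ and $x_4=x_5=x_6$.
Of the remaining types, only $(1,2,4)$ has two disjoint triangles.
\item Take $x_1=x_2=x_7$ and $p_3=p_4=p_7$.
Only type $(1,3,3)$ survives, with the sum $y_{56}(y_{15}y_{26}+y_{16}y_{25})(y_{35}y_{46}+y_{36}y_{45})\ne0$.
\item Take real $\bm x=\bm p$ with $x_1=x_2=x_3$.
Type $(2,2,3)$ contains a triangle and survives.
\end{enumerate}
Each locus forces one more coefficient to vanish.
No graph occurs, and $P=0$. \hfill$\square$

\section*{Appendix C: Products of smaller interactions}

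Call a graph \emph{rigid} if, without its isolated vertices, it is generically rigid in the plane.
A rigid graph on $n$ vertices has at least $2n-3$ edges.
The maximal rigid subgraphs of a graph, its \emph{components}, partition its edges~\cite{GSS}.

The Supplemental Material of Ref.~\cite{XCR} (Table II) gives
\begin{equation*}
R_6=\sum_Uw(U)\prod_{e\notin U}(1+\tau_e),
\end{equation*}
where $U$ runs over graphs, $w$ depends only on the isomorphism class, and $w(\emptyset)=1$.
An edge, a triangle, a diamond, and $K_4$ have weights $0$, $1/2$, $1/4$, and $0$.
The only nonempty, nonrigid graphs with nonzero weight are of two kinds:
two triangles with at most one common vertex, of weight $1/4$, and a triangle and a diamond with one common vertex, of weight $1/8$.
Thus $w$ is multiplicative over components.

It follows that $F_6=\sum_Gc_Gy^G$, where $c_G=\sum_{U\subset G}w(U)$ is also multiplicative.
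Sending particles to infinity gives every $F_I$ with $|I|\le6$, with the same coefficients.

Now treat the $y_{ij}$ as independent formal variables.
If every monomial of a series $L$ has a rigid underlying graph, then the coefficients of $e^L$ are multiplicative over components, because each factor lies within one component.
The converse follows by induction on the degree.
So each $S_I$ with $|I|\le6$ is represented by a series of rigid monomials with vertex set $I$.

Consider a monomial of degree eleven in $\exp\sum_{|I|\le6}S_I$ that has a repeated variable.
Its graph has at most ten edges, so no component has seven vertices.
Its coefficient is therefore a product of coefficients taken from the $F_I$ with $|I|\le6$, one for each component.
One component carries the repeated variable, and its coefficient is zero.
Only simple graphs thus appear at order eleven in the last factor of Eq.~\eqref{split}.

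\end{document}
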